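# The Sharp Trade-off between Sufficient Descent and Global Convergence of Conjugate Gradient Algorithms for Locally Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Liu, Xie, and Li proved that their NPRP⁺ conjugate gradient algorithm satisfies $\liminf\|g_k\|=0$ under the weak Wolfe line search when the level set is bounded and the gradient is Lipschitz continuous. We keep the bounded level set, assume only that the function is locally Lipschitz, and allow null steps at kinks. For each $c\in(0,1)$, a safeguarded NPRP⁺ formula satisfies $g_k^Td_k\le-c\|g_k\|^2$, and each accumulation point $\bar x$ of its iterates satisfies
$$\min_{g\in\partial f(\bar x)}\|g\|\le\kappa(c)\max_{g\in\partial f(\bar x)}\|g\|,\qquad \kappa(c)=\max\Big\{0,\frac{\sqrt c-\sqrt{1-c}}{\sqrt2}\Big\}.$$
No two-term conjugate gradient formula with descent constant $c$ can guarantee a smaller factor for all Wolfe steps. Hence Clarke stationarity can be guaranteed if and only if $c\le1/2$. We also prove that the original theorem, for the unmodified algorithm, remains true for every continuously differentiable function with a bounded level set.

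## 1. Introduction

We study the problem
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$
where $f$ is locally Lipschitz. Its Clarke subdifferential $\partial f(x)$ is nonempty, compact, and convex, and it equals $\{\nabla f(x)\}$ if $f$ is continuously differentiable. The map $\partial f$ is locally bounded and upper semicontinuous [2]. A conjugate gradient (CG) method takes $g_k\in\partial f(x_k)$ and sets
$$x_{k+1}=x_k+t_kd_k,\tag{2}$$
$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{3}$$
Three classical choices of the scalar $\beta_k$ are
$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.\tag{4}$$
Given $0<\delta<\sigma<1$, a *weak Wolfe step* consists of $t_k\ge0$ and $g_{k+1}\in\partial f(x_k+t_kd_k)$ such that
$$f(x_k+t_kd_k)-f(x_k)\le\delta t_kg_k^Td_k,\tag{5}$$
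$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{6}$$
For a descent direction, a null step $t_k=0$ is possible only where $\partial f$ has more than one element. For continuously differentiable $f$ this is therefore the usual line search.

The classical convergence theory assumes a Lipschitz gradient. Zoutendijk [3] treated the FR method with exact steps, and Al-Baali [4] treated it with strong Wolfe steps. Gilbert and Nocedal [5] covered $|\beta_k|\le\beta_k^{\rm FR}$, and Dai and Yuan [6] needed only (5) and (6) for the DY method. Further results are in [7, 8]. Many later formulas were designed to satisfy the sufficient descent condition
$$g_k^Td_k\le-c\|g_k\|^2.\tag{7}$$
For example, the formula of Hager and Zhang [9] has $c=7/8$. Building on [10, 11], Wu et al. [1] introduced the NPRP⁺ formula, for which any $c\in(0,1)$ can be prescribed. Their main result [1, Theorem 6] is that $\liminf\|g_k\|=0$ under weak Wolfe steps, provided that the level set is bounded and the gradient is Lipschitz continuous.

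Less is known under weaker smoothness. Li et al. [12] handled continuously differentiable functions by capping a PRP-type parameter so as to enforce an angle condition. The conjugate subgradient methods of Wolfe [13] and Lemaréchal [14] apply to convex functions. Bethke et al. [15] gave a semismooth version, which uses pairs of directionally active subgradients and can converge only to Clarke stationary points. Other methods built for nonsmooth problems have only stationary accumulation points [16] or admit complexity bounds [17, 18]. Running a smooth method with an ordinary Wolfe search on a nonsmooth function was advocated in [19], but Asl and Overton [20] showed that steepest descent can then fail.

Our aim is to find exactly how much stationarity a method of the form (2), (3), (7) can guarantee under weak Wolfe steps. For $\rho\ge0$, let $\partial_\rho f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\rho}\partial f(y)$ be the Goldstein subdifferential [21], and put
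$$R_\rho(x)=\min_{g\in\partial_\rho f(x)}\|g\|,\qquad G_\rho(x)=\max_{g\in\partial_\rho f(x)}\|g\|,\tag{8}$$
$$\kappa(c)=\max\Big\{0,\frac{\sqrt c-\sqrt{1-c}}{\sqrt2}\Big\}\qquad(0<c<1).\tag{9}$$
Thus $x$ is Clarke stationary when $R_0(x)=0$. Assuming a bounded level set, we show that every accumulation point $\bar x$ of a safeguarded NPRP⁺ algorithm satisfies
$$R_0(\bar x)\le\kappa(c)\,G_0(\bar x),\tag{10}$$
and that no choice of $\beta_k$ satisfying (7) can guarantee a smaller factor. To our knowledge, neither the factor (9) nor the threshold $c=1/2$ has appeared before. Theorem 6 of [1] is a special case of our main theorem.

Section 2 presents the formula. Section 3 proves global convergence, both for the safeguarded algorithm and for the unmodified one. Section 4 proves sharpness.

## 2. The Formula and Its Properties

Fix $\mu>1$ and $\lambda\in(0,1)$, and write
$$c=1-\frac1\mu,\qquad\bar\mu=\max\{\mu,2\},\qquad\phi=\frac12\arcsin\Big(1-\frac2{\bar\mu}\Big),\qquad\kappa=\kappa(c).$$
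The half-angle formula gives $\kappa=\sin\phi<1/\sqrt2$.

The family of Wei et al. [10] contains the formula
$$\beta_k^{\rm VFR}=\frac{\|g_k\|^2}{\mu|g_k^Td_{k-1}|+\|g_{k-1}\|^2}.\tag{11}$$
With $\mu=\mu_2/\mu_1$ in the notation of [1], the formula of Wu et al. is
$$\beta_k^{\rm NPRP^+}=\frac{\max\{0,\ \|g_k\|^2-(1-\lambda)|g_k^Tq_{k-1}|\}}{\mu|g_k^Td_{k-1}|+\|g_{k-1}\|^2}.\tag{12}$$
Here $q_{k-1}=d_{k-1}$ in the definition [1, (19)], whereas $q_{k-1}=g_{k-1}$ in the convergence proof [1, (35)]. All our results hold for both readings.

We add two parameters, $\nu\in[0,\infty)$ and $\Lambda\in(0,\infty]$, and one scalar sequence $\{N_k\}$, which starts from $N_1=1/\|g_1\|$. Put
$$u_k=-\frac{d_k}{\|d_k\|},\qquad p_k=g_k^Tu_k,\qquad\ell_k=\|x_{k+1}-x_k\|,\qquad\tau_k=\|u_k-u_{k-1}\|,\tag{13}$$
$$\eta_k=\frac1{N_{k-1}}+\nu\ell_{k-1}.\tag{14}$$
An index $k\ge2$ is called *regular* if $\Lambda=\infty$ or $\|g_k-g_{k-1}\|\le\Lambda\ell_{k-1}$, and *singular* otherwise. At a regular index we set
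$$\beta_k=\frac{\max\{0,\ \|g_k\|^2-(1-\lambda)|g_k^Tq_{k-1}|\}}{\mu|g_k^Td_{k-1}|+\eta_k\|d_{k-1}\|},\qquad N_k=\frac{\|d_k\|}{\|g_k\|^2}.\tag{15}$$
At a singular index we set
$$\begin{aligned}\beta_k&=\frac{\|g_k\|^2}{\max\{\bar\mu\,g_k^Td_{k-1}+\eta_k\|d_{k-1}\|,\ k^{-2}\|g_k\|\|d_{k-1}\|\}},\\ N_k&=\max\Big\{\frac1{\eta_k}+\frac{\tau_k}{\|g_k\|},\ \frac1{\|g_k\|}\Big\}.\end{aligned}\tag{16}$$

If $\nu=0$ and all indices are regular, then $\eta_k\|d_{k-1}\|=\|g_{k-1}\|^2$, and (15) is exactly (12). Thus, for $\nu=0$, we recover NPRP⁺ whenever $\Lambda=\infty$ or the gradient is $\Lambda$-Lipschitz.

Several ingredients come from earlier work. Apart from the terms in $\eta_k$ and $k^{-2}$, formula (16) projects the old direction onto the half-space of descent directions with over-relaxation factor $\bar\mu$. This is a step of the relaxation method of Motzkin and Schoenberg [22], and $\bar\mu=2$ is a reflection. We measure progress along a separating vector, as in the perceptron argument [23]. The quantity $\tau_k$ was used in [5], and the term $\nu\ell_{k-1}$ resembles the modified secant vector of [24].

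The next three propositions do not involve the line search. They assume that the vectors $g_k$ are nonzero.

**Proposition 1.** *Formulas (14)–(16) are well defined, and (7) holds for all $k$ with $c=1-1/\mu$. Moreover,*
$$p_k\ge\frac{c_0}{N_k},\qquad\text{where }c_0=\min\Big\{c,\frac1{\bar\mu+1}\Big\}.\tag{17}$$

*Proof.* Both claims are clear for $k=1$. If $d_{k-1}\ne0$ and $N_{k-1}>0$, the denominators in (15) and (16) are positive, and both formulas give $\beta_kg_k^Td_{k-1}\le\|g_k\|^2/\mu$. Hence (7) holds, $d_k\ne0$, and $N_k>0$. At a regular index, (7) says that $p_k\ge c/N_k$.

At a singular index, let $v=g_k/\|g_k\|$ and $a=v^Tu_{k-1}$. By (3) and (16),
$$u_k=\frac{u_{k-1}+hv}{\|u_{k-1}+hv\|},\qquad h=\max\Big\{\frac{\eta_k}{\|g_k\|}-\bar\mu a,\ k^{-2}\Big\}.\tag{18}$$
The component of $u_{k-1}+hv$ along $v$ is $a+h\ge a+h/\bar\mu\ge\eta_k/(\bar\mu\|g_k\|)$. The orthogonal component has norm at most $1$. Therefore
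$$\frac1{p_k}\le\frac1{\|g_k\|}\cdot\frac{1+(a+h)}{a+h}\le\frac{\bar\mu}{\eta_k}+\frac1{\|g_k\|}\le(\bar\mu+1)N_k.\qquad\square$$

The constant $\kappa$ enters through the following geometric fact.

**Proposition 2.** *Let $u,v,z$ be unit vectors with $z^Tv\ge\kappa$, and let $a=v^Tu$. Suppose that $h>0$ and $e:=h+\bar\mu a\ge0$. Then $u'=(u+hv)/\|u+hv\|$ satisfies $\|u'-u\|\le h$ and*
$$z^T(u'-u)\ge(z^Tv-\kappa-e)\,\|u'-u\|.\tag{19}$$

*Proof.* For $t\ge\max\{0,-2a\}$ we have $\|u+tv\|^2=1+t(t+2a)\ge1$. This applies to $t=h$, because $\bar\mu\ge2$. Hence $u'$ is the projection of $u+hv$ onto the unit ball, and $\|u'-u\|\le h$. If $u=\pm v$, then $u'=v$ and (19) is immediate.

Otherwise write $u=y\cos\vartheta+v\sin\vartheta$, where $y$ is a unit vector orthogonal to $v$ and $|\vartheta|<\pi/2$. In the same coordinates, $u+tv$ has polar angle $\alpha(t)=\arctan((a+t)/\cos\vartheta)$, and
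$$0<\alpha'(t)=\frac{\cos\vartheta}{\|u+tv\|^2}\le1\qquad\text{for }t\ge\max\{0,-2a\}.$$
Put $\psi=(\vartheta+\alpha(h))/2$. Since $a+h\ge|a|$, we have $0\le\psi<\pi/2$. The chord $u'-u$ is a positive multiple of $-y\sin\psi+v\cos\psi$, so it makes the angle $\psi$ with $v$.

We claim that $\psi\le\phi+e$. If $a\ge0$, then $\psi\le\vartheta+h/2\le\pi a/2+h/2\le e$. If $a<0$, let $\alpha_0=\alpha(-\bar\mu a)$. Then $\tan\alpha_0=(\bar\mu-1)\tan|\vartheta|$, so
$$\frac{\sin(\alpha_0-|\vartheta|)}{\sin(\alpha_0+|\vartheta|)}=\frac{\tan\alpha_0-\tan|\vartheta|}{\tan\alpha_0+\tan|\vartheta|}=\frac{\bar\mu-2}{\bar\mu}=\sin2\phi.$$
As $\alpha_0-|\vartheta|\in[0,\pi/2)$, it follows that $\alpha_0+\vartheta\le2\phi$. Also $\alpha(h)\le\alpha_0+e$, which proves the claim.

Finally write $z^Tv=\sin\gamma$ with $\phi\le\gamma\le\pi/2$. The angle between $z$ and the chord is at most $\pi/2-\gamma+\psi<\pi$. Its cosine is therefore at least
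$$\sin(\gamma-\psi)\ge\sin(\gamma-\phi)-e\ge\sin\gamma-\sin\phi-e.\qquad\square$$

From now on, let $\kappa_*=\kappa$ if $\Lambda<\infty$, and $\kappa_*=0$ if $\Lambda=\infty$. The next result says that a large $N_k$ can grow, up to a summable error, only when $u_k$ turns toward a separating vector.

**Proposition 3.** *Let $z$ be a unit vector and $\epsilon>0$. Suppose that*
$$z^Tg_k\ge\kappa_*\|g_k\|+\epsilon\tag{20}$$
*and $N_k>6/\epsilon$. Then $k\ge2$, the number $b_k=z^T(u_k-u_{k-1})+2k^{-2}$ is nonnegative, and*
$$N_k\le\frac1{\eta_k}+\frac{6b_k}{\epsilon}.\tag{21}$$

*Proof.* By (20), $\|g_k\|\ge\epsilon$. Since $N_1=1/\|g_1\|$, we must have $k\ge2$.

Let $k$ be regular, and put $M=\beta_k\|d_{k-1}\|/\|g_k\|^2$. By (3) and (15),
$$N_ku_k=Mu_{k-1}+\frac{g_k}{\|g_k\|^2},\qquad0\le M\le\frac1{\eta_k},\qquad M|g_k^Tu_{k-1}|\le1.$$
Taking squared norms gives $|N_k^2-M^2|\le3/\|g_k\|^2$, and so $|N_k-M|\le3/(N_k\|g_k\|^2)$. Taking the inner product with $z$ then gives
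$$z^T(u_k-u_{k-1})=\frac{z^Tg_k}{N_k\|g_k\|^2}-\frac{N_k-M}{N_k}\,z^Tu_{k-1}\ge\frac{\epsilon-3/N_k}{N_k\|g_k\|^2}\ge\frac\epsilon6\,|N_k-M|.$$
This proves both assertions.

Let $k$ be singular, so that $\kappa_*=\kappa$. Since $N_k>1/\|g_k\|$, we have $N_k=1/\eta_k+\tau_k/\|g_k\|$. As $\tau_k\le2$, this forces $\eta_k<\epsilon/4$. Proposition 2 applies to (18). If $h$ equals the first entry of the maximum in (18), then $e=\eta_k/\|g_k\|$, and
$$b_k\ge\frac{(\epsilon-\eta_k)\tau_k}{\|g_k\|}\ge\frac{3\epsilon}4\cdot\frac{\tau_k}{\|g_k\|}.$$
If $h=k^{-2}$, then $\tau_k\le k^{-2}$, so $b_k\ge\tau_k\ge\epsilon\tau_k/\|g_k\|$. In both cases $b_k\ge0$ and (21) holds. $\square$

## 3. Global Convergence

The two assumptions of [1] are as follows. The first is in force throughout this section. The second is needed only in Corollary 10(ii).

**Assumption A.** The set $\Omega=\{x\mid f(x)\le f(x_1)\}$ is bounded.

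**Assumption B.** The function $f$ is continuously differentiable, and $\nabla f$ is Lipschitz on $\Omega$ with constant $L>0$.

**Algorithm 4.**

*Step 0.* Choose $x_1$ and $g_1\in\partial f(x_1)$. Stop if $g_1=0$. Otherwise put $d_1=-g_1$, $N_1=1/\|g_1\|$, and $k=1$.

*Step 1.* Take any weak Wolfe step $(t_k,g_{k+1})$, and define $x_{k+1}$ by (2).

*Step 2.* Stop if $g_{k+1}=0$.

*Step 3.* Obtain $\beta_{k+1}$, $d_{k+1}$, and $N_{k+1}$ from (3) and (14)–(16).

*Step 4.* Increase $k$ by one and return to Step 1.

Write $f_k=f(x_k)$. By Assumption A, the numbers $\Delta=f_1-\inf f$ and $G=\sup_{x\in\Omega}G_0(x)$ are finite.

Step 1 can always be carried out. The function $f(x_k+td_k)-\delta tg_k^Td_k$ tends to $+\infty$ as $t\to\infty$, so it has a minimizer $t_k$ on $[0,\infty)$, which satisfies (5). At that point the Clarke directional derivative $\max\{g^Td_k\mid g\in\partial f(x_{k+1})\}$ is at least $\delta g_k^Td_k$. Hence some subgradient satisfies (6).

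From (5), (6), and (17) we obtain
$$f_k-f_{k+1}\ge\delta p_k\ell_k\ge\frac{\delta c_0\ell_k}{N_k},\tag{22}$$
$$g_{k+1}^Tu_k\le\sigma p_k,\qquad\|g_{k+1}-g_k\|\ge(1-\sigma)p_k.\tag{23}$$
In particular, $x_k\in\Omega$ and $\|g_k\|\le G$.

Zoutendijk's condition is not available without a Lipschitz gradient, and four lemmas take its place. For $\rho,\epsilon>0$, call an index $j$ *$(\rho,\epsilon)$-separated* if there is one unit vector $z$ for which (20) holds at every $k$ with $\|x_k-x_j\|\le\rho$. This property persists when $\rho$ or $\epsilon$ is decreased. Define
$$F_\ell(N)=\frac{N}{1+\nu\ell N}\qquad(\ell,N\ge0).$$

**Lemma 5.** *(i) Let $1\le i<j$, and suppose that (20) holds with the same $z$ and $\epsilon$ for $i<k\le j$. Then*
$$N_j\le F_{\ell_i+\dots+\ell_{j-1}}(N_i)+\frac{30}\epsilon\le N_i+\frac{30}\epsilon.\tag{24}$$

*(ii) Let $j$ be $(\rho,\epsilon)$-separated. Then either $N_j\le30/\epsilon$, or (24) holds for some $i<j$ with $\ell_i+\dots+\ell_{j-1}>\rho$. In particular, if $\nu>0$, then*
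$$N_j\le\frac1{\nu\rho}+\frac{30}\epsilon.\tag{25}$$

*Proof.* (i) The map $F_\ell$ is increasing and $1$-Lipschitz. It satisfies $F_\ell(N)\le N$ and $F_\ell\circ F_{\ell'}=F_{\ell+\ell'}$. Also $1/\eta_k=F_{\ell_{k-1}}(N_{k-1})$. Suppose that $i\le i'\le j$ and $N_k>6/\epsilon$ for $i'<k\le j$. Induction with (21) gives
$$N_j\le F_{\ell_{i'}+\dots+\ell_{j-1}}(N_{i'})+\frac6\epsilon\sum_{k=i'+1}^jb_k,$$
and the sum telescopes:
$$\sum_{k=i'+1}^jb_k\le z^T(u_j-u_{i'})+2\sum_{k\ge2}k^{-2}<4.$$
If we can take $i'=i$, then (24) follows. Otherwise let $i'$ be the last index in $(i,j]$ with $N_{i'}\le6/\epsilon$. This gives $N_j\le30/\epsilon$.

(ii) Suppose that some $i<j$ has $\|x_i-x_j\|>\rho$. Apply (i) to the largest such $i$. If there is none, then (20) holds for $1\le k\le j$ and $N_1\le1/\epsilon$, so the last case in the proof of (i) gives $N_j\le30/\epsilon$. Finally, (25) follows from $F_\ell(N)\le1/(\nu\ell)$. $\square$

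**Lemma 6.** *Suppose that the run is infinite and that, for some $\rho,\epsilon>0$, all $j>k_0$ are $(\rho,\epsilon)$-separated. Then $\sum_k\ell_k<\infty$ and $\sup_kN_k<\infty$.*

*Proof.* Let $S_j=\sum_{k<j}\ell_k$ and $B=\max\{30/\epsilon,N_1,\dots,N_{k_0}\}$. We show by induction that
$$N_j\le B\,(1+S_j/\rho).\tag{26}$$
This is clear if $j\le k_0$ or $N_j\le30/\epsilon$. Otherwise Lemma 5(ii) supplies $i<j$ with $N_j\le N_i+B$ and $S_j\ge S_i+\rho$, and (26) follows from its validity at $i$.

By (22), (26), and the inequality $t\ge\log(1+t)$,
$$\Delta\ge\frac{\delta c_0\rho}B\sum_{k<j}\frac{\ell_k}{\rho+S_k}\ge\frac{\delta c_0\rho}B\log\Big(1+\frac{S_j}\rho\Big).$$
So $\{S_j\}$ is bounded, and by (26) so is $\{N_j\}$. $\square$

If the algorithm stops at an index $K$, we put $f_k=f_K$ for $k>K$.

**Lemma 7.** *Let $\Lambda<\infty$, let $i$ be $(\rho,\epsilon)$-separated, and let $W\ge N_i+30/\epsilon$. Let $m$ be the least integer greater than $3G^2W^2/((1-\sigma)c_0)$. Then*
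$$f_i-f_{i+m}\ge\frac{\delta c_0\ell_*}W,\qquad\text{where }\ell_*=\min\Big\{\rho,\frac{(1-\sigma)c_0}{(\nu+\Lambda)W}\Big\}.\tag{27}$$

*Proof.* Assume that (27) fails. We first show that, for $i\le j\le i+m$,
$$\sum_{k=i}^{j-1}\ell_k<\ell_*,\qquad g_j\ne0,\qquad N_j\le W.\tag{28}$$
This holds for $j=i$. If it holds at $i,\dots,j-1$, then (22) gives $\sum_{k=i}^{j-1}\ell_k\le W(f_i-f_j)/(\delta c_0)<\ell_*\le\rho$. Hence (20) holds for $i\le k\le j$. It follows that $g_j\ne0$, and (24) gives $N_j\le W$.

Every $k\in(i,i+m]$ is singular, because (17), (23), and (28) give
$$\|g_k-g_{k-1}\|\ge\frac{(1-\sigma)c_0}W\ge\Lambda\ell_*>\Lambda\ell_{k-1}.$$
By (16), for these indices,
$$\frac{\tau_k}{\|g_k\|}\le N_k-F_{\ell_{k-1}}(N_{k-1})\le N_k-N_{k-1}+\nu W^2\ell_{k-1}.$$
Summing gives
$$\sum_{k=i+1}^{i+m}\frac{\tau_k}{\|g_k\|}\le W+\nu W^2\ell_*\le2W.$$
On the other hand, (23) yields
$$p_k-\sigma p_{k-1}\le g_k^T(u_k-u_{k-1})\le G^2\frac{\tau_k}{\|g_k\|}.$$
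Sum this over the same range, using $p_k\ge c_0/W$, $p_i\le G$, and $GW\ge30G/\epsilon\ge30$. We obtain
$$\frac{(1-\sigma)c_0\,m}W\le G+2G^2W\le3G^2W,$$
contrary to the choice of $m$. $\square$

**Lemma 8.** *(i) If $R_\rho(x_j)\ge\kappa_*G_\rho(x_j)+\epsilon$ with $\rho,\epsilon>0$, then $j$ is $(\rho,\epsilon)$-separated.*

*(ii) If $R_0(x)>\kappa_*G_0(x)$, there are $\rho,\epsilon>0$ such that every $j$ with $\|x_j-x\|<\rho$ is $(\rho,\epsilon)$-separated.*

*(iii) If the run is infinite and $R_0>\kappa_*G_0$ at every accumulation point, then the hypothesis of Lemma 6 holds.*

*Proof.* If $\bar g\ne0$ is the shortest element of a compact convex set, then $z=\bar g/\|\bar g\|$ satisfies $z^Tg\ge\|\bar g\|$ on that set. Applied to $\partial_\rho f(x_j)$, this gives (i).

Applied to $\partial f(x)$, it gives $z^Tg-\kappa_*\|g\|\ge2\epsilon$ on $\partial f(x)$, where $2\epsilon=R_0(x)-\kappa_*G_0(x)$. By upper semicontinuity there is $\rho>0$ such that the lower bound $\epsilon$ holds for all subgradients at points within $2\rho$ of $x$. This proves (ii).

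For (iii), cover the compact set of accumulation points by finitely many open balls from (ii). Their union contains all but finitely many terms of $\{x_j\}$. Take the smallest of the corresponding values of $\rho$ and $\epsilon$. $\square$

We now state the main result.

**Theorem 9.** *Let $f$ be locally Lipschitz, let Assumption A hold, and run Algorithm 4 with $\Lambda<\infty$ and arbitrary weak Wolfe steps. Then (7) holds with $c=1-1/\mu$, and the following statements are true.*

*(i) If $\nu\ge0$ and the run is infinite, at least one accumulation point satisfies (10).*

*(ii) If $\nu>0$ and the run is infinite, every accumulation point satisfies (10).*

*(iii) If $\nu>0$, then for all $\rho,\epsilon>0$,*
$$\#\{k\mid R_\rho(x_k)\ge\kappa(c)G_\rho(x_k)+\epsilon\}\le\frac{4(\nu+\Lambda)G^2\Delta}{\delta(1-\sigma)^2c_0^3}\Big(\frac1{\nu\rho}+\frac{60}\epsilon\Big)^4.\tag{29}$$

*For $\mu\le2$ we have $\kappa(c)=0$, and (10) says that $0\in\partial f(\bar x)$.*

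*Proof.* (i) Suppose that no accumulation point satisfies (10). By Lemmas 8(iii) and 6, all large indices are $(\rho,\epsilon)$-separated for one pair $(\rho,\epsilon)$, and $W=\sup_kN_k+30/\epsilon$ is finite. Lemma 7 then bounds $f_i-f_{i+m}$ below by a positive constant for all large $i$. This is impossible, since $\{f_k\}$ converges.

(iii) By (25), Lemma 7 applies to every $(\rho,\epsilon)$-separated index $i$ with $W=1/(\nu\rho)+60/\epsilon$. Since $1/(\nu W)\le\rho$, the minimum defining $\ell_*$ is its second entry. Thus, if such an index $i$ exists,
$$f_i-f_{i+m}\ge D:=\frac{\delta(1-\sigma)c_0^2}{(\nu+\Lambda)W^2},\qquad m\le\frac{4G^2W^2}{(1-\sigma)c_0}.$$
Because $\sum_{i\ge1}(f_i-f_{i+m})\le m\Delta$, there are at most $m\Delta/D$ separated indices. This number is at most the right side of (29), and Lemma 8(i) completes the proof.

(ii) If an accumulation point violated (10), Lemma 8(ii) would produce infinitely many $(\rho,\epsilon)$-separated indices for one pair $(\rho,\epsilon)$. We have just shown that there are only finitely many. $\square$

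**Corollary 10.** *Let $f$ be continuously differentiable, let Assumption A hold, and consider an infinite run with $\Lambda<\infty$ and any $\mu>1$.*

*(i) We have $\liminf\|g_k\|=0$. If $\nu>0$, then $\lim\|g_k\|=0$.*

*(ii) If $\nu>0$ and Assumption B holds, then*
$$\sum_{k\ge1}\|g_k\|^2\le\frac{L\Delta\,(480+8L/\nu)^2}{\delta(1-\sigma)c_0^2}.$$

*Proof.* Here $R_0=G_0=\|\nabla f\|$ and $\kappa<1$, so (10) means that $\nabla f(\bar x)=0$. Together with the compactness of $\Omega$, this proves (i).

For (ii), take $z=g_j/\|g_j\|$ and $\rho=\|g_j\|/(8L)$. If $\|x_k-x_j\|\le\rho$, then
$$z^Tg_k-\kappa\|g_k\|\ge\frac{7-9\kappa}8\|g_j\|\ge\frac{\|g_j\|}{16}.$$
Hence (25) gives $N_j\le(480+8L/\nu)/\|g_j\|$. By (22) and (23), $f_j-f_{j+1}\ge\delta(1-\sigma)p_j^2/L$. Insert (17) and sum over $j$. $\square$

Theorem 6 of [1] is the case of Corollary 10(i) in which Assumption B holds, $\nu=0$, and $\Lambda\ge L$.

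For $\mu\le2$ and $\nu=\Lambda=\epsilon/\rho$, the bound (29) is $O(G^2\Delta\rho^{-1}\epsilon^{-3})$. This order is known for specially designed nonsmooth methods [17, 18]. Here it bounds the total number of iterates with $R_\rho(x_k)\ge\epsilon$ along a CG run with arbitrary Wolfe steps. It counts line searches, and we claim no bound on function evaluations. For deterministic methods, such a bound cannot be independent of the dimension [25].

We turn to the unmodified algorithm, which can fail in only one way.

**Theorem 11.** *Let $f$ be locally Lipschitz and let Assumption A hold. Consider an infinite run of (2), (3), (12) with weak Wolfe steps. If no accumulation point is Clarke stationary, then $\sum_k\ell_k<\infty$, and at the limit $\bar x$ there are nonzero $g,g'\in\partial f(\bar x)$ with*
$$g^Tg'\le\sigma\|g\|\|g'\|.\tag{30}$$
*In particular, $\liminf\|g_k\|=0$ whenever $f$ is continuously differentiable.*

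*Proof.* This is Algorithm 4 with $\nu=0$ and $\Lambda=\infty$, so $\kappa_*=0$. By Lemmas 8(iii) and 6, the iterates have finite length and $W=\sup_kN_k<\infty$. Their limit $\bar x$ satisfies $0\notin\partial f(\bar x)$.

Suppose that no pair satisfies (30). By compactness, there are $\sigma'>\sigma$ and a compact convex neighborhood $C$ of $\partial f(\bar x)$ such that $0\notin C$ and $g^Tg'\ge\sigma'\|g\|\|g'\|$ for all $g,g'\in C$. Choose $i$ such that $g_k\in C$ for $k>i$.

The vectors $w_k=N_ku_k$ satisfy $w_k=\theta_kw_{k-1}+g_k/\|g_k\|^2$, where $\theta_k=\beta_k/\beta_k^{\rm FR}\in[0,1]$. Hence, for $j>i$,
$$w_j=\Theta_jw_i+v_j,\qquad\Theta_j=\prod_{k=i+1}^j\theta_k,\qquad v_j=\sum_{k=i+1}^j\Big(\prod_{l=k+1}^j\theta_l\Big)\frac{g_k}{\|g_k\|^2}.$$
The vector $v_j$ is an element of $C$ multiplied by a positive number that is at least $\Theta_j(j-i)/G^2$. Since $\|v_j\|\le2W$ and $0\notin C$, we get $\Theta_j\to0$.

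By (7), $\|w_j\|\ge c/G$, and therefore $u_j-v_j/\|v_j\|\to0$. Now (23) gives
$$(\sigma'-o(1))\|g_{j+1}\|\le g_{j+1}^Tu_j\le\sigma\|g_j\|.$$
It follows that $g_j\to0$, which contradicts $g_j\in C$. The last assertion holds because (30) is impossible when $\partial f(\bar x)$ is a singleton. $\square$

## 4. Sharpness Results

We report no numerical experiments. Instead we analyze one test problem exactly. It is a variant, with bounded level sets, of the function that Asl and Overton [20] used for steepest descent. For $s=\sin\gamma$ with $0<\gamma<\pi/4$, let
$$f(\xi,\zeta)=|\xi|\cos\gamma+|\zeta|\sin\gamma,\qquad x_1=(1,\ 1+2/\delta).\tag{31}$$
This function is convex and satisfies Assumption A. At any point $(0,\zeta)$ with $\zeta>0$, its subdifferential is $[-\cos\gamma,\cos\gamma]\times\{s\}$, so $R_0=s$ and $G_0=1$ there. Write $x_k=(\xi_k,\zeta_k)$.

**Theorem 12.** *Let $0<\delta<\sigma<1$, and apply (2), (3) to (31) in either of the following cases.*

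*(a) We have $1/2<c<1$ and $0<s<\kappa(c)$. The numbers $\beta_k\in\mathbb R$ are produced by any rule that ensures (7) whenever the preceding steps are weak Wolfe steps.*

*(b) We have $\beta_k=\beta_k^{\rm NPRP^+}$ with any $\mu>1$ and $\lambda\in(0,1)$, and $0<s<c^2/6$, where $c=1-1/\mu$.*

*Then there are weak Wolfe steps with $t_k>0$ such that $f$ is differentiable at every iterate and $x_k$ converges to a point $\bar x$ with $R_0(\bar x)=s$ and $G_0(\bar x)=1$. If in addition $s\le\delta/5$, then every sequence of weak Wolfe steps with all $\xi_k\ne0$ converges to such a point.*

*Proof.* Call a run *alternating up to $k$* if its steps are weak Wolfe steps, $\zeta_1,\dots,\zeta_k>0$, and $\xi_1,\dots,\xi_k$ are nonzero with alternating signs. In that case put $e_k=\operatorname{sign}\xi_k$, so that $g_k=(e_k\cos\gamma,\sin\gamma)$, and write $-d_k=(e_kP_k,Q_k)$. Then $(P_1,Q_1)=(\cos\gamma,\sin\gamma)$. Define $T_k=P_k\cos\gamma-Q_k\sin\gamma$. If the run is alternating up to $k+1$, then
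$$P_{k+1}=\cos\gamma-\beta_{k+1}P_k,\qquad Q_{k+1}=\sin\gamma+\beta_{k+1}Q_k,\qquad g_{k+1}^Td_k=T_k.\tag{32}$$
We claim that, as long as the run is alternating,
$$|Q_k|<P_k.\tag{33}$$

*Case (a).* The claim holds for $k=1$. Assume it for $k$, and put $\beta=\beta_{k+1}$. If $\beta\le0$, it follows for $k+1$ directly from (32). Let $\beta>0$, and put $A_\pm=\cos\gamma\pm\sin\gamma>0$. Condition (7) says that $\beta T_k\le1-c$, that is,
$$\beta(P_k+Q_k)A_-+\beta(P_k-Q_k)A_+\le2(1-c).$$
Both terms on the left are positive. Since $s<\kappa(c)$, we have $\sin2\gamma<2c-1$, and so $2(1-c)<A_-^2<A_+^2$. Therefore
$$P_{k+1}-Q_{k+1}=A_--\beta(P_k+Q_k)>0,\qquad P_{k+1}+Q_{k+1}=A_+-\beta(P_k-Q_k)>0.$$

*Case (b).* We show by induction that $0<Q_k\le3s/c$, which is clear for $k=1$. Assume it for $k$. By (7), $P_k\cos\gamma+Q_ks\ge c$, so $T_k\ge c-6s^2/c\ge c/2$. Hence $P_k\ge T_k\ge c/2>3s/c\ge Q_k$, which is (33). Moreover, (12) gives $0\le\beta_{k+1}\le1/(1+c/2)$, and so
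$$0<Q_{k+1}\le s+\frac{3s}{c(1+c/2)}\le\frac{3s}c.$$

*Choice of the steps.* Fix $\omega$ with $0<\omega\le(1-\delta)(\cos\gamma-\sin\gamma)/3$. If the run is alternating up to $k$, take $t_k=(1+\omega)|\xi_k|/P_k$. Then $\xi_{k+1}=-\omega\xi_k$, and by (33),
$$\sum_{j\le k}|\zeta_{j+1}-\zeta_j|\le\frac{1+\omega}{1-\omega}\le2.$$
Thus $\zeta_{k+1}\ge1$. Furthermore,
$$f_{k+1}-f_k=t_kg_k^Td_k+2\omega|\xi_k|\cos\gamma,\qquad-t_kg_k^Td_k\ge|\xi_k|(\cos\gamma-\sin\gamma),$$
so (5) holds by the choice of $\omega$. Condition (6) holds because $g_{k+1}^Td_k=T_k>0$. The run therefore alternates forever, and it converges to a point $(0,\bar\zeta)$ with $\bar\zeta\ge1$.

*Arbitrary steps.* Let $s\le\delta/5$, so that $\tan\gamma\le\delta/4$. Suppose that the run is alternating up to $k$, and take any weak Wolfe step with $\xi_{k+1}\ne0$. For $j\le k$, put $h_j=t_jP_j=|\xi_{j+1}-\xi_j|$. By (33), $|\zeta_{j+1}-\zeta_j|\le h_j$, and (5) gives
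$$(|\xi_j|-|\xi_{j+1}|)\cos\gamma+h_j\sin\gamma\ge f_j-f_{j+1}\ge\delta h_j(\cos\gamma-\sin\gamma).$$
Hence $|\xi_j|-|\xi_{j+1}|\ge\delta h_j/2$. Summing gives $\sum_{j\le k}h_j\le2/\delta$, so $\zeta_{k+1}\ge1$. By (6), $g_{k+1}\ne g_k$, so $\xi$ changes sign. The run thus alternates forever and has finite length. Its limit is again a point $(0,\bar\zeta)$ with $\bar\zeta\ge1$. $\square$

Case (a) shows that the factor $\kappa(c)$ in Theorem 9 cannot be lowered by any choice of $\beta_k$ in (3), even one that uses negative values, restarts, or the entire history. For example, the formula of [9] cannot guarantee a factor below $\kappa(7/8)=(\sqrt7-1)/4\approx0.41$.

Case (b) shows that the failure described in Theorem 11 does occur, so the safeguard cannot simply be omitted on nonsmooth functions. The ratio $\mu=2$ used in the experiments of [1] is exactly the largest for which the safeguarded method guarantees Clarke stationarity.

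## 5. Conclusion

For locally Lipschitz functions with a bounded level set, and for weak Wolfe steps, we have proved the following.

1. The unmodified NPRP⁺ algorithm has a Clarke stationary accumulation point unless it converges to a kink satisfying (30). The theorem of [1] therefore holds without its Lipschitz gradient assumption.
2. With $\nu>0$ and $\Lambda<\infty$, the safeguarded algorithm keeps the descent constant $c=1-1/\mu$, and all its accumulation points satisfy (10), with the explicit count (29). For continuously differentiable functions it gives $\lim\|g_k\|=0$.
3. The factor $\kappa(c)$ is the best possible over all methods of the form (2), (3), (7). Within this class, Clarke stationarity can be guaranteed exactly when $c\le1/2$.

The practical performance of the safeguard has not been tested.

## References

[1] X. Wu, L. Liu, F. Xie, and Y. Li, "A new conjugate gradient algorithm with sufficient descent property for unconstrained optimization," *Mathematical Problems in Engineering*, 2015.

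[2] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[3] G. Zoutendijk, "Nonlinear programming, computational methods," in *Integer and Nonlinear Programming*, J. Abadie, Ed., pp. 37–86, North-Holland, 1970.

[4] M. Al-Baali, "Descent property and global convergence of the Fletcher–Reeves method with inexact line search," *IMA Journal of Numerical Analysis*, vol. 5, pp. 121–124, 1985.

[5] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, pp. 21–42, 1992.

[6] Y. H. Dai and Y. Yuan, "A nonlinear conjugate gradient method with a strong global convergence property," *SIAM Journal on Optimization*, vol. 10, pp. 177–182, 1999.

[7] Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y. Yuan, "Convergence properties of nonlinear conjugate gradient methods," *SIAM Journal on Optimization*, vol. 10, pp. 345–358, 1999.

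[8] L. R. Lucambio Pérez and L. F. Prudente, "On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization," arXiv:2611.37617, 2026.

[9] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, pp. 170–192, 2005.

[10] Z. Wei, G. Li, and L. Qi, "New nonlinear conjugate gradient formulas for large-scale unconstrained optimization problems," *Applied Mathematics and Computation*, vol. 179, pp. 407–430, 2006.

[11] G. Yu, Y. Zhao, and Z. Wei, "A descent nonlinear conjugate gradient method for large-scale unconstrained optimization," *Applied Mathematics and Computation*, vol. 187, pp. 636–643, 2007.

[12] B. Li, T. Ni, and Z. Zhang, "A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient," arXiv:2204.07930, 2022.

[13] P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions," *Mathematical Programming Study*, vol. 3, pp. 145–173, 1975.

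[14] C. Lemaréchal, "An extension of Davidon methods to non differentiable problems," *Mathematical Programming Study*, vol. 3, pp. 95–109, 1975.

[15] F. Bethke, A. Griewank, and A. Walther, "A semismooth conjugate gradients method: theoretical analysis," preprint, Optimization Online, 2023.

[16] K. C. Kiwiel, "Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization," *SIAM Journal on Optimization*, vol. 18, pp. 379–388, 2007.

[17] J. Zhang, H. Lin, S. Jegelka, A. Jadbabaie, and S. Sra, "Complexity of finding stationary points of nonsmooth nonconvex functions," arXiv:2002.04130, 2020.

[18] S. Kong and A. S. Lewis, "The cost of nonconvexity in deterministic nonsmooth optimization," arXiv:2210.00652, 2022.

[19] A. S. Lewis and M. L. Overton, "Nonsmooth optimization via quasi-Newton methods," *Mathematical Programming*, vol. 141, pp. 135–163, 2013.

[20] A. Asl and M. L. Overton, "Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions," *Optimization Methods and Software*, vol. 35, pp. 223–242, 2020.

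[21] A. A. Goldstein, "Optimization of Lipschitz continuous functions," *Mathematical Programming*, vol. 13, pp. 14–22, 1977.

[22] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canadian Journal of Mathematics*, vol. 6, pp. 393–404, 1954.

[23] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proceedings of the Symposium on the Mathematical Theory of Automata*, vol. 12, pp. 615–622, 1962.

[24] D.-H. Li and M. Fukushima, "A modified BFGS method and its global convergence in nonconvex minimization," *Journal of Computational and Applied Mathematics*, vol. 129, pp. 15–35, 2001.

[25] G. Kornowski, "The exponential price of determinism in nonsmooth nonconvex optimization," arXiv:2609.23837, 2026.
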